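# Must Misbehavior Repeat Itself? Deciding Termination of Single-Headed Rules over ω-Categorical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frühwirth gave a sufficient condition under which a linear direct recursive rule of Constraint Handling Rules (CHR) diverges or fails. He asked for a converse, for a way to find the constraints that satisfy the condition, and for an extension to other kinds of recursion.

We study these questions for all single-headed CHR programs, with multiple and mutual recursion, local variables and concurrent calls. Built-in constraints are first-order formulas over a fixed structure. If its theory is ω-categorical, as for equality, finite domains and dense orders, then a goal has an infinite computation if and only if it reaches a loop. A loop satisfies an unfolded form of Frühwirth's condition and a second condition that excludes failure. If the theory is also decidable, then termination is decidable, for a given goal and for all goals, and the most general misbehaving goals of each predicate can be computed.

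Among decidable theories with quantifier elimination in a finite signature, this is the exact boundary: termination for all goals is decidable if and only if the theory is ω-categorical. In an arbitrary theory, one definable relation with infinitely many distinct powers makes it undecidable whether a given rule is applied in some loop. Over the natural numbers, termination for all ground goals is undecidable even if bodies only impose X>Y and guards only test X=0.

## 1 Introduction

A static analysis of non-termination usually looks for a state that reproduces itself. We ask when such an analysis is complete, and when it can be turned into a decision procedure.

Our language is Constraint Handling Rules [6]. A rule waits until the accumulated constraints imply its guard, and then it adds further constraints. Frühwirth [8] says that a goal *misbehaves* if it diverges or fails. For one rule with one recursive call, he proves misbehavior from a constraint Q that implies the guard and is inherited by the recursive call. He leaves open whether there is a converse, whether there are most general constraints Q, how to find them, and how to treat multiple and mutual recursion.

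With multiple recursion, calls can wake each other up through shared variables.

**Example 1.** Consider a domain with at least two elements and a constant 1.

> p(X,Y,Z) ⇔ Z=1 | X=1 ∧ p(X′,Y′,Y) ∧ q(X′,Y′).
>
> q(X,Y) ⇔ X=1 | Y=1.

The goal p(X,Y,Z) ∧ Z=1 stops after one step. If we add q(X,Y), it runs forever. The call of p wakes the old call of q, which wakes the new call of p. Each call of p thus depends on a reply that arrives only after the call has been rewritten. We will see that no constraint on a single call reproduces itself here, however far the rules are unfolded.

Our results concern single-headed programs under the abstract semantics, with first-order built-in constraints over a fixed structure.

- We give a loop condition that implies non-termination, not just misbehavior (Theorem 1).
- The condition is also necessary for *finitary* programs, which include all programs over ω-categorical theories (Theorem 2).
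- For finitary programs over a decidable theory, termination and misbehavior are decidable. Each predicate has a finite, computable set of most general misbehaving goals (Theorem 3).
- For a decidable theory with quantifier elimination in a finite signature, termination for all goals is decidable exactly if the theory is ω-categorical (Theorem 4).
- Guards can count even without function symbols. If a definable relation has infinitely many powers, it is undecidable whether a given rule is applied in a loop. If its paths have bounded length from each point, but there is no common bound, termination for all ground goals is undecidable (Theorem 5).

**Related Work.** Sufficient conditions for non-termination are given in [7,8] for CHR and in [18] for constraint logic programs. The part of our condition that excludes failure is a recurrent set in the sense of Gupta et al. [11].

CHR is Turing-complete with single heads and function symbols [5], and also with multiple heads and no function symbols [19]. The closest earlier work is by Gabbrielli, Mauro, Meo and Sneyers [9], who consider equality with constants and a given goal. They decide the existence of an infinite computation for rules without local variables, and of a *terminating* computation for single-headed rules. We decide the existence of an *infinite* computation for single-headed rules. We do so over every decidable ω-categorical theory, and also for all goals at once.

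Our histories resemble the reactive sequences of [4,9]. In [9], a computation is shortened by removing the part between two equal sequences. We have to repeat such a part forever, and must prevent each copy from waiting for the next one. For this we use Ramsey's theorem, which is familiar from size-change analysis [15].

Termination is decidable for programs that compute on concrete numbers under order constraints [2,15], and for a single linear-constraint loop over the reals [14]. Corollary 1 shows that the former result does not survive when guards test entailment. Our undecidability proofs adapt three classical ideas: enumerating a generated substructure by a recursive program (due to Lipton and Urzyczyn, see [12,16]), Hooper's nested restarts [13], and counting with parametric clocks [1].

**Overview of the paper.** Section 2 defines the language. Section 3 states the loop condition. Section 4 proves its converse and derives the decision procedures. Section 5 contains the dichotomy and the other undecidability results. Section 6 concludes.

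## 2 Preliminaries

### 2.1 Abstract Syntax

Fix a structure 𝒜, and let CT be its first-order theory. *Built-in constraints* are first-order formulas with equality. Satisfiability and implication refer to 𝒜. The letters x, y, z stand for tuples of variables, and ∃₋ₓF quantifies all free variables of F except x.

We call CT *ω-categorical* if, for each k, there are only finitely many formulas in k free variables up to equivalence. By the Ryll-Nardzewski theorem this is the usual notion, with finite structures included. Examples are equality with finitely many constants, finite domains, (ℚ,<), Allen's interval algebra and atomless Boolean algebras [3].

User-defined constraints will be called *calls*. A *goal* or *state* is a multiset of calls conjoined with a built-in constraint, its *store*. Goals may use arbitrary elements of 𝒜 as constants, while programs and inputs to algorithms use only the signature of 𝒜. A *ground goal* is a conjunction of calls whose arguments are elements of 𝒜.

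A *program* is a finite set of single-headed simplification rules

> r: p(x) ⇔ C(x) | B(x,y₁,…,y_b) ∧ p₁(y₁) ∧ … ∧ p_b(y_b),

where b ≥ 0, and the *guard* C and the formula B are built-in constraints. The program is *linear* if b ≤ 1 in every rule.

We assume that all predicates have the same arity and that the variables in x, y₁, …, y_b are distinct. Likewise, each call in a goal has its own tuple of distinct variables. This normal form loses nothing. Arguments can be padded, and head matching becomes part of the guard. Argument terms become equations in B, together with a copy of the original matching and guard. Auxiliary variables are existentially quantified. We write concrete programs without normalizing them.

Single-headed propagation rules, each applied at most once to a call, are covered as well. We record in the predicate name which of them have been used, and let the rule reinsert the renamed call.

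### 2.2 Abstract Operational Semantics

We use the semantics of [8].

> **Transition.** Let a state contain p(x), and let its store be satisfiable and imply C(x). Then rule r may replace p(x) by its body, with fresh variables y₁,…,y_b.

A *computation* is a sequence S₀ ↦ S₁ ↦ … of such steps, and t is the *time* of S_t. The calls in S_t are *pending* at time t. A state is *failed* if its store is unsatisfiable. No step leaves a failed state.

A goal *terminates* if it has no infinite computation. It *misbehaves* if it has an infinite computation or can reach a failed state. A rule is *recurrent* if some computation of some goal applies it infinitely often.

The calls of a computation form a finitely branching forest. Its roots are the calls of the goal, and the children of a call are the calls that replace it. We write x_v for the arguments of the call v. A step is *inside* v if it rewrites v or a descendant of v. Otherwise it is *outside* v.

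## 3 A Basic Loop Condition for Non-Termination

**Definition 1.** Let H(z) be a non-empty conjunction of calls, and let Q(z) and W(z) be built-in constraints such that Q ∧ W is satisfiable. Consider a computation of at least one step that starts from H(z) ∧ Q(z), adds the built-in constraints B, and ends in a state containing H(z′). These data form a *loop* if the following implications are valid:

> (L1) Q(z) ∧ B → Q(z′),
>
> (L2) W(z) → ∃₋z (B ∧ W(z′)).

A state *enters* the loop if, up to renaming, it contains H(z), and its store implies Q(z) and is consistent with W(z).

For one call and one step, (L1) is the implication in Frühwirth's misbehavior condition, with the guard absorbed into Q. Condition (L2) excludes failure.

**Theorem 1.** A state that enters a loop has an infinite computation that repeats the steps of the loop.

**Proof.** Take a solution of the store and of W(z). By (L2), it extends to the fresh variables so that B and W(z′) hold.

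Now perform the steps of the loop. The guards are implied because the store implies Q(z). No state fails, because of the extended solution. The resulting store is consistent with W(z′), and by (L1) it implies Q(z′). So the resulting state enters the loop again. ∎

**Example 2.** The following rules over an ordered domain appear in [8]:

> p(X,Y) ⇔ X≥Y ∧ p(Y,X).  p(X,Y) ⇔ X>Y ∧ p(Y,X).

Each satisfies (L1) with Q = true. The first satisfies (L2) with W = (X=Y), so p(X,Y) diverges. The second has no loop, since every goal fails after two steps on the same branch.

**Example 3.** Example 1 has a loop of two steps, with

> H = p(X,Y,Z) ∧ q(X,Y),  Q = (Z=1),  W = (X=1 ∧ Y=1).

It has no loop whose H is a single call. That call would have to be p(X,Y,Z), and Q would imply Z=1. The first two arguments of a newly created call of p are unconstrained as long as it is pending. Hence (L1) forces Q to be equivalent to Z=1. But p(X,Y,Z) ∧ Z=1 stops after one step.

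## 4 The Converse of the Loop Condition

The converse needs a finiteness assumption, which we state for the individual program.

**Definition 2.** The set 𝓕 of *summaries* of a program is the least set of formulas K(x), up to equivalence, with two properties.

1. It contains true, and it contains ¬C for every guard C.
2. For every rule and all K₁,…,K_b in 𝓕, it contains ∃₋ₓ(B ∧ K₁(y₁) ∧ … ∧ K_b(y_b)).

The program is *finitary* if 𝓕 is finite.

Every program over an ω-categorical theory is finitary. If CT is decidable, the summaries of a finitary program can be computed by saturation. In this section we fix a finitary program with n summaries and m predicates.

### 4.1 Lemmata

**Lemma 1.** Take a finite set of steps inside v that is closed under ancestors within the subtree of v. Let Φ be the conjunction of the built-in constraints they add. The *leaves* are the calls that these steps create but do not rewrite, or v itself if there are no steps. If each leaf w is assigned a summary K_w, then the projection of Φ ∧ ⋀ K_w(x_w) to x_v is a summary.

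**Proof.** We use induction on the number of steps. With no steps, the formula is K_v. Otherwise apply the induction hypothesis to each child of v. Their subtrees have disjoint variables, so clause 2 of Definition 2 gives the claim. ∎

Suppose that v has been created by time t. The store then splits into Out_v(t) ∧ In_v(t). Here In_v(t) consists of the constraints added inside v, and Out_v(t) consists of the initial store and the constraints added outside v. The two parts share only the variables x_v.

The *interface* of v at time t is the pair (O_v(t), I_v(t)), where

- I_v(t) is the projection of In_v(t) to x_v, which is a summary by Lemma 1;
- O_v(t) is the set of summaries K for which Out_v(t) ∧ K(x_v) is unsatisfiable.

For O ⊆ 𝓕, let Ô(x) be the conjunction of the formulas ¬K(x) with K ∈ O. If O = O_v(t), then Out_v(t) implies Ô(x_v). In that case the summaries inconsistent with Ô are exactly those in O.

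**Lemma 2 (Locality).** At any time at which v has been created, the following hold.

(a) The state is non-failed if and only if I_v ∉ O_v.

(b) The applicability of a step inside v, and the interface of any call in the subtree of v, depend only on O_v and on the steps taken inside v.

(c) The applicability of a step outside v, and the interface of any call not in that subtree, depend only on I_v, on the goal, and on the steps taken outside v.

**Proof.** Since the two parts of the store share only x_v, we can replace In_v by I_v(x_v) in every formula concerned in (a) and (c).

For (b), let w be a pending call in the subtree of v. Its guard C is implied if and only if Out_v ∧ In_v ∧ ¬C(x_w) is unsatisfiable. By Lemma 1, the projection of In_v ∧ ¬C(x_w) to x_v is a summary. The guard is implied exactly if this summary is in O_v. Together with (a), this determines applicability.

Now let w be any call in the subtree. Then I_w depends only on steps inside w. Let Φ consist of the constraints added inside v but outside w. A summary K is in O_w exactly if the projection of Φ ∧ K(x_w) to x_v, again a summary, is in O_v. ∎

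The *history* of a call over a time interval is the sequence of its interfaces, with consecutive repetitions deleted.

Over time, O_v grows and I_v becomes stronger. So a history has at most 2n entries. It is determined by recording, for each summary, the first position at which it belongs to O_v and the first at which it equals I_v, if there are such positions. The number of pairs of a predicate and a history is therefore at most

> κ = m·(2n+1)^(2n).

**Lemma 3 (Exchange).** Let γ and γ′ be finite non-failed computations. Let v be pending at time s in γ, and let u be pending at time s′ in γ′. Suppose that they have the same predicate, and that the history of v from s to the end of γ equals that of u from s′ to the end of γ′.

Then there is a non-failed computation that agrees with γ up to time s and continues as follows. It interleaves the remaining steps of γ outside v with a copy, placed at v, of the steps of γ′ inside u.

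**Proof.** Let π₁,…,π_h be the common history. In both computations, let *phase* i consist of the steps taken from a state with interface π_i. Every phase but the last ends with a step that changes the interface. An outside step can change only O, and an inside step only I. So the history determines on which side this step lies.

We build the new computation phase by phase:

1. Perform the outside steps of γ that leave the interface unchanged.
2. Perform the copied inside steps of γ′ that leave it unchanged.
3. Perform the changing step, if there is one. Take it from γ if it is outside and from γ′ if it is inside.

The order of the steps on each side is preserved. By induction, every step of phase i is taken with interface π_i and after the same steps on its own side as before. By Lemma 2, it is applicable and the resulting state is non-failed. ∎

Equal histories alone do not let us repeat a part of a computation forever, because each copy might wait for information from the next. The following definition excludes this.

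**Definition 3.** Consider a non-failed computation that ends at time t. A *repetition* consists of a time s ≤ t and calls u and v of the same predicate such that:

1. v is a proper descendant of u and is pending at time s;
2. the interface of u is constant from s to t;
3. the history of u from its creation to s equals the history of v from s to t.

**Lemma 4.** Given a repetition, the state at time s enters a loop. This loop applies every rule that was applied inside u up to time s.

**Proof.** Let (O,I) be the interface of u from s to t. It is also the interface of v at time t. Let Φ = In_u(s). Let H(z) consist of the descendants of u that are pending at time s, so that v is among them. Let Ψ consist of the constraints added between s and t inside u but outside v. Define

> Q(z) = ∃₋z (Ô(x_u) ∧ Φ),  W(z) = ∃₋z (Ψ ∧ I(x_v)).

*The computation.* Apply Lemma 3 to v from time s to time t, and to u from its creation to time s. This replaces the steps inside v by a copy of the steps that produced Φ. The steps outside u are unchanged, so O_u stays equal to O after time s.

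By Lemma 2(b), the steps inside u after time s remain applicable if we replace everything outside u by Ô(x_u). These steps involve only z and fresh variables. They therefore form a computation from H(z) ∧ Q(z). It adds B = Ψ ∧ Φ′, where Φ′ is the copy of Φ placed at v, and it leaves a copy H(z′) of H(z) pending. It contains a copy of every step inside u up to time s. In particular it is not empty.

*Condition (L1).* Let K ∈ O. Since O = O_v(t), the formula Out_u(t) ∧ Φ ∧ Ψ ∧ K(x_v) is unsatisfiable. The projection of Φ ∧ Ψ ∧ K(x_v) to x_u is a summary by Lemma 1, so it belongs to O_u(t) = O. Hence

> Ô(x_u) ∧ Φ ∧ Ψ → Ô(x_v).

The variables quantified in Q do not occur in B or in x_v. Thus Q(z) ∧ B implies Ô(x_v) ∧ Φ′, which implies Q(z′).

*Condition (L2).* We have In_u(t) = Φ ∧ Ψ ∧ In_v(t) and I_u(t) = I_v(t) = I. So I(x_u) is the projection of Φ ∧ W(z) to x_u. After renaming, I(x_v) is the projection of Φ′ ∧ W(z′) to x_v. Substituting this into the definition of W gives

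> W(z) ↔ ∃₋z (Ψ ∧ Φ′ ∧ W(z′)).

*Entering the loop.* The store at time s implies Q(z). The store at time t is satisfiable, and it implies both the store at time s and W(z). So Q ∧ W is satisfiable, and the state at time s enters the loop. ∎

### 4.2 Main Loop Theorem

**Theorem 2.** Let the program be finitary, and let D = 3·κ!. For every goal, the following are equivalent.

(a) The goal has an infinite computation.

(b) It has a finite non-failed computation with D calls on one branch.

(c) It reaches a state that enters a loop.

**Proof.** An infinite computation has infinitely many calls. By König's lemma it has an infinite branch, so (a) implies (b). By Theorem 1, (c) implies (a).

Assume (b). Let v₁,…,v_D lie on a branch, with creation times t₁ < … < t_D. For i < j, color the pair {i,j} by the predicate of v_i and the history of v_i from t_i to t_j. There are at most κ colors. Every coloring of the edges of a complete graph on 3·κ! vertices with κ colors has a monochromatic triangle [10]. Let i < j < l be such a triangle.

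Put u = v_i, v = v_j and s = t_j, and cut the computation at t = t_l. The pairs {i,j} and {i,l} have the same color, so the interface of u does not change from s to t. The pairs {i,j} and {j,l} have the same color, so u and v have the same predicate and the histories required in Definition 3. We have a repetition, and Lemma 4 gives (c). ∎

The bound D depends only on the program. So a finitary program has bounded recursion depth on all its terminating goals.

### 4.3 Decidability Theorem

**Theorem 3.** Let CT be decidable. The following hold for finitary programs, and hence for all programs if CT is ω-categorical.

1. It is decidable whether a given goal terminates, and whether it misbehaves.
2. It is decidable whether all goals terminate. This is the case exactly if all ground goals terminate.
3. For each predicate p one can compute built-in constraints Q₁,…,Q_l such that, for every built-in constraint G, the goal p(x) ∧ G misbehaves exactly if G implies some Q_i(x).
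4. It is decidable whether a given rule is recurrent. This is the case exactly if the rule is applied in some loop.

**Proof.** Call the finitely many goals p(x) ∧ Ô(x), with O ⊆ 𝓕, the *test goals*.

*Claim 1.* Explore all computations of the goal, and stop each one when it fails or has D calls on a branch. This search is finite, and by Theorem 2 it decides termination. If the goal terminates, the search has visited all reachable states, so it also detects failure.

*Claim 2.* In an infinite computation, some root v = p(x) has infinitely many steps inside it. Its interface is eventually constant, say (O,I). Then Ô ∧ I is satisfiable by Lemma 2(a).

Perform just the steps inside v, starting from p(x) ∧ Ô(x). At every time t we have O_v(t) ⊆ O, so the guards are implied, as in the proof of Lemma 2. Moreover I implies I_v(t), so no state fails. Thus a test goal diverges. For the same reasons p(a) diverges, where a is any solution of Ô ∧ I. It now suffices to apply Claim 1 to the test goals.

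*Claim 3.* Let O be the set of summaries inconsistent with G. Then G implies Ô. By Lemma 2, the goals p(x) ∧ G and p(x) ∧ Ô allow the same sequences of steps, with the same failures.

Misbehavior is also inherited by stronger stores, since a stronger store allows the same steps until it fails. So we can take as Q₁,…,Q_l those Ô for which p(x) ∧ Ô misbehaves.

*Claim 4.* Call a repetition an *r-repetition* if the rule r is applied inside u up to time s. By Lemma 4, an r-repetition yields a loop that applies r. By Theorem 1, such a loop makes r recurrent.

Conversely, let r be applied infinitely often. As in Claim 2, we may assume that the goal is a test goal. There is an infinite branch each of whose calls has infinitely many applications of r inside it. Choose v₁, v₂, … on this branch so that r is applied inside v_i before v_(i+1) is created. The proof of Theorem 2, applied to these calls, gives an r-repetition.

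It remains to bound the search for an r-repetition from a test goal. Take one with as few calls as possible, and let w be the call rewritten by the required application of r. Label every call with

- its predicate;
- its history up to time s, which is empty if it is created later;
- its history from time s, or from its later creation, to the end;
- the set of those calls among u, v, w that lie in its subtree.

The number of labels has a computable bound.

Suppose that a call c and a proper descendant c′ have the same label. Use the construction of Lemma 3 to replace the steps inside c by those inside c′, starting from their creation times. Treat the time s as an additional phase boundary, so that every remaining step stays on its side of s.

The calls u, v and w survive, with the same ancestor relations. The construction preserves the order of the outside steps relative to the changes of I_c. It also preserves the order of the copied steps relative to the changes of O_(c′). By Lemma 2(b,c), every surviving call keeps both of its histories. We obtain an r-repetition with fewer calls, a contradiction.

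Hence no branch is longer than the number of labels, and only finitely many computations have to be inspected. ∎

**Example 4.** Consider the setting of [8], a single rule p(x) ⇔ C | B ∧ p(y), and suppose that it is finitary. Let K₀ = ¬C and K_(j+1) = ∃y(B ∧ K_j(y)). Then Q = ⋀_j ¬K_j is a finite conjunction.

The goal p(x) ∧ G stops without failure exactly if G is consistent with some K_j. So it misbehaves exactly if G implies Q. Moreover, Q implies C, and Q ∧ B implies Q(y). If some goal diverges, then Q ∧ B is satisfiable. In that case Frühwirth's original condition holds for this one most general Q, which covers every diverging goal p(x) ∧ G.

## 5 The Limits of Decidability

We use two-counter machines that start with both counters at zero. An instruction either increments a counter, or tests it for zero and decrements it if it is positive. These machines simulate Turing machines [17]. Hence their halting problem is undecidable, and no algorithm separates the machines that accept from those that reject.

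### 5.1 Dichotomy Theorem

**Theorem 4.** Let CT be decidable and have quantifier elimination in a finite signature. For single-headed programs over CT, the following are equivalent.

(a) CT is ω-categorical.

(b) Termination for all goals is decidable.

(c) Termination for all ground goals is decidable.

(d) Recurrence of a given rule is decidable.

**Proof.** By Theorem 3, (a) implies the other statements. Assume that (a) fails.

Suppose that, for every k, the substructures generated by k elements had bounded size. Since the signature is finite, there would be finitely many quantifier-free formulas in k variables up to equivalence. Quantifier elimination would then give (a). So for some k ≥ 1, these sizes have no finite bound.

*The chain.* Given a = (a₁,…,a_k), regard the a_i as additional constant operations. Let e₀ = a₁. Let e_(i+1) be the first value outside {e₀,…,e_i} that an operation takes on arguments from this set. Here the operations are tried in a fixed order, and argument tuples in lexicographic order of their indices. The chain ends only when it has exhausted the generated substructure. For suitable a, it is therefore as long as we wish.

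*Two procedures.* Given a machine M, we define deterministic recursive procedures *next* and *sim*. They have read access to a and use only assignments and equality tests. To *abort* means to stop the whole execution.

The procedure next(Y) first calls sim(Y). It then searches for the successor of Y in the chain and returns it, or aborts if there is none. The search consists of nested iterations, each of which runs a variable of its own from e₀ to Y by calls of next. The outer iterations list the argument tuples, and an inner one tests whether a value is new.

The procedure sim(Y) sets a variable F and both counters to e₀, puts M in its initial state, and repeats the following.

1. If M has rejected, abort.
2. If M has accepted, jump to the beginning of sim(Y). We call this jump the *restart*.
3. If F = Y, return.
4. Set F to next(F) and execute one instruction of M.

The counter value i is stored as e_i. An increment calls next, and a zero test compares with e₀. A decrement runs a variable from e₀ until next of that variable equals the counter.

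After j instructions, F is e_j and the counter values are at most j. So sim(e_i) and next(e_i) call next only on e₀,…,e_(i−1). By induction, next(e_i) can only return e_(i+1).

*If M accepts* after T instructions, choose a so that e_T exists. For i < T, the call sim(e_i) returns, and next(e_i) returns e_(i+1). Hence sim(e_T) restarts forever.

*If M rejects* after T instructions, let a and Y be arbitrary. Then sim(Y) executes at most T instructions and calls next only on elements e_i with i < T. It returns only if Y is such an element, and so does next(Y). By induction on i, the running time of these calls next(e_i) has a bound independent of a. Thus all calls of sim and next have a common time bound.

Now start at any program point, with arbitrary values in the variables. Each iteration advances its own variable by next, so it makes at most T+1 rounds. A restart leads to an ordinary run of sim. So these executions have a common time bound as well.

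*Translation into CHR.* Each program point becomes a predicate. Its arguments are a, the local variables, a result variable and two signal variables.

- An assignment adds an equation that defines a fresh variable.
- A test becomes two rules, with guards X=Y and X≠Y.
- A procedure call creates a call for the entry point of the procedure and a call for the continuation. They share a fresh result variable and fresh signals S and S′. The continuation has the guard S=S′.
- A return binds the result variable and equates the two signals.
- An abort is a call to which no rule applies.

Since 𝒜 has more than one element, the equality of two fresh signals is implied only after the corresponding return. So the steps inside any root follow the sequential control flow. In a non-failed computation, any solution of the last store turns these steps into an execution of the procedures from some program point.

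If M rejects, the number of steps inside each root is therefore bounded, and all goals terminate. If M accepts, a ground goal for sim(e_T) determines the outcome of every test, and it applies the restart rule infinitely often. An algorithm for (b), (c) or (d) would thus separate accepting from rejecting machines. ∎

### 5.2 Counting Theorem

The last proof used function symbols to compute exact values. Guards can count even when the body only says that a value becomes smaller.

**Example 5.** Over (ℕ,<), consider the rule

> down(X) ⇔ X>Y ∧ down(Y).

Start from down(N) for a number N. After j ≤ N steps, the pending argument can have any value from 0 to N−j. The store implies that it is 0 exactly if j = N. So a guard X=0 can test that precisely N steps have been made.

We generalize this observation. "Definable" will mean definable without parameters.

**Definition 4.** Let E be a definable binary relation on tuples, and let Ask and Tell be definable sets of tuples. Let L_j be the set of tuples from which some E-path of length j ends in Tell, and all E-paths of length j end in Ask. We call (E, Ask, Tell) a *ruler* if the sets L_j are pairwise disjoint and infinitely many of them are non-empty.

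Suppose that Tell contains all tuples and Ask contains those without an E-successor. Then L_j consists of the tuples whose longest E-path has length exactly j. In particular, we get a ruler from every *size relation*. By this we mean a definable relation whose paths have bounded length from each tuple, but with no common bound. Examples are > on ℕ and strict containment of finite subsets of an infinite set.

**Lemma 5.** If a definable relation R on tuples has infinitely many distinct powers under composition, then there is a ruler.

**Proof.** Let U be the union of R and the identity.

*Case 1: the powers of U increase strictly.* Let E lead from (x,z) to (x′,z) if U(x,x′). Let Ask be x≠z and let Tell be U(x,z). Then L_j = U^(j+1) ∖ U^j, and we have a ruler.

*Case 2: U^d = U^(d+1) for some d.* Then the transitive closure V = R∘U^d of R is definable. For j ≥ 1,

> V^j = ⋃_(i≥j) R^i = R^j ∪ … ∪ R^(j+d).

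We claim that the powers of V decrease strictly. Otherwise there is an h ≥ 1 with V^j = V^h for all j ≥ h. Put ℓ = h+d+1. Then R^ℓ is contained in both V^h and V^(ℓ+1). So every R-path of length ℓ can be shortened by some amount between 1 and d+1, keeping its endpoints. It can also be lengthened by such an amount.

Let e = (d+1)!. A path of length j ≥ ℓ(d+1)e contains (d+1)e consecutive pieces of length ℓ. At least e of them can be lengthened by the same amount δ. Lengthening e/δ of these shows R^j ⊆ R^(j+e). Shortening shows R^(j+e) ⊆ R^j in the same way. Then R has finitely many powers, a contradiction.

Now let E lead from (x,z) to (x′,z) if V(x,x′) and V(x′,z). For j ≥ 1, transitivity shows that an E-path of length j from (x,z) exists exactly if V^(j+1)(x,z). Let Tell be true, and let Ask say that there is no E-successor. Then L_j = V^(j+1) ∖ V^(j+2) is non-empty for j ≥ 1, and we have a ruler. ∎

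**Theorem 5.** Let 𝒜 be any structure.

(a) If some definable relation on tuples has infinitely many distinct powers, then it is undecidable whether a given rule of a linear program is recurrent. It is also undecidable whether the rule is applied in some loop.

(b) If 𝒜 has a size relation, then termination of linear programs for all ground goals is undecidable.

**Proof.** Fix a ruler. For (b), use the ruler of the size relation.

*Clocks.* Every predicate has an argument tuple x, which is passed on unchanged, and four *clocks* c₁, c₂, d, f. A clock is a pair of tuples (y,z). There are three operations on it.

- *Reset* passes on (x,x).
- *Tick* adds E(y,y′) ∧ E(z,z′) for fresh y′ and z′, and passes on (y′,z′).
- *Check* has the guard Ask(y), adds Tell(z), and resets the clock.

The *value* of a clock is the number of ticks since its last reset. A nondeterministic flowchart over these operations is a linear program, with one predicate for each node and one rule for each edge.

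Given a machine M, we keep its counters in c₁ and c₂. Each instruction begins with a tick of f. For a counter c it continues as follows, where a star means any number of rounds.

| Instruction | Operations |
|---|---|
| increment | tick c |
| zero branch | (tick c; tick d)\*; check c; check d |
| decrement branch | (tick c; tick d)\*; check c; tick d; (tick c; tick d)\*; check d |

When M halts, a rule r resets all four clocks and goes to the first instruction.

Suppose that checks take place at one fixed value N, and that d has value 0 when an instruction starts. Then the zero branch can be completed only if c has value 0, and it leaves that value. If c has value i, the two iterations of the decrement branch must make N−i and i−1 rounds. So this branch can be completed only if i ≥ 1, and it leaves the value i−1. Both branches leave d at 0.

*If M halts, then r is applied in a loop.* Choose N with L_N non-empty and at least as large as the running time of M. Let H be a call for the first instruction. Let Q and W both say that x ∈ L_N and that all clocks equal (x,x).

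Follow the run of M, making each check at value N. No clock exceeds N. The guards are implied by x ∈ L_N. For any x ∈ L_N, the added constraints are satisfied by letting all clocks follow one E-path of length N from x into Tell. After the application of r, the arguments are as they were at the start. Thus (L1) and (L2) hold. By Theorem 1, r is recurrent, and some ground goal diverges.

*If r is recurrent, then M halts.* Since the program is linear, some branch applies r infinitely often. Consider its steps between two successive applications. Take a solution of the store at the second application, and let a be the value of x in it.

Suppose that a check in this segment occurs at value j. The z-components of the clock give an E-path of length j from a into Tell. At the time of the check, the fresh y-components occur in the store only in the constraints of their own path. We can change their values to those of any E-path of length j from a and still have a solution. Since the guard is implied, all these paths end in Ask. Hence a ∈ L_j.

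The sets L_j are disjoint, so all checks in the segment occur at the same value. The segment therefore follows the run of M from zero counters to the halting instruction. This proves (a).

For (b), consider an infinite computation of a ground goal, and an infinite branch in it. Every clock starts at ground tuples and is reset to ground tuples. Since E is a size relation, a clock cannot tick infinitely often without a reset, or the store would become unsatisfiable.

So every starred iteration ends, and infinitely many instructions are started. Then f ticks infinitely often and must be reset infinitely often. Only r resets f, so r is recurrent and M halts. Thus all ground goals terminate exactly if M does not halt. ∎

**Corollary 1.** Over (ℕ,<), consider programs whose built-in constraints are quantifier-free order formulas with numerals, and whose guards mention only head variables. Termination of a given ground goal is decidable. Termination for all ground goals is Π⁰₁-complete, even for linear programs whose bodies only impose constraints X>Y and whose guards only test X=0.

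**Proof.** Let c bound the numerals in the program and the goal. Let ℬ be the order 0 < … < c followed by a copy of ℚ, with constants for 0,…,c. Its theory is ω-categorical and is decidable uniformly in c.

Every finite subset of ℕ embeds into ℬ by an order-preserving map that respects these constants, and conversely. So the same quantifier-free formulas are satisfiable in both structures. Failure and implication of guards are questions about such formulas. The goal therefore has the same computations in both, and Theorem 3 decides its termination.

It follows that termination for all ground goals is in Π⁰₁. Hardness is given by the proof of Theorem 5(b), where E is >, Ask is X=0 and Tell is true. ∎

## 6 Conclusions

For single-headed CHR programs over ω-categorical theories, Frühwirth's condition has a converse once it is unfolded, extended to several calls, and supplemented by a condition against failure. If the theory is decidable, this yields decision procedures for termination and misbehavior, and the most general misbehaving goals can be computed. Among decidable theories with quantifier elimination in a finite signature, no other theory has a decidable termination problem for all goals. Over the natural numbers, descent and a zero guard already make termination for all ground goals undecidable.

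**Future Work.** We have not tried to minimize the bound D, and the exact complexity for equality and for dense orders remains to be determined. Our undecidability proofs use several rules and make no claim about a single rule.

For the recurrence problem over arbitrary decidable theories, Theorems 3 and 5 leave one case open. In it, every definable relation has finitely many powers, but some program has infinitely many summaries. We do not know whether such a theory exists. The question resembles the Burnside problem for semigroups.

## References

1. R. Alur, T. A. Henzinger, and M. Y. Vardi. Parametric real-time reasoning. In *STOC*, 1993.
2. A. M. Ben-Amram, S. Genaim, J. Ouaknine, and J. Worrell. Termination analysis of linear-constraint programs. arXiv:2509.06752, 2025.
3. M. Bodirsky. *Complexity of Infinite-Domain Constraint Satisfaction*. Cambridge University Press, 2021.
4. F. S. de Boer and C. Palamidessi. A fully abstract model for concurrent constraint programming. In *TAPSOFT*, 1991.
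5. C. Di Giusto, M. Gabbrielli, and M. C. Meo. On the expressive power of multiple heads in CHR. arXiv:0804.3351.
6. T. Frühwirth. *Constraint Handling Rules*. Cambridge University Press, 2009.
7. T. Frühwirth. A devil's advocate against termination of direct recursion. In *PPDP*, 2015.
8. T. Frühwirth. Why can't you behave? Non-termination analysis of direct recursive rules with constraints. In *RuleML*, 2016. Full version: arXiv:1701.02648.
9. M. Gabbrielli, J. Mauro, M. C. Meo, and J. Sneyers. Decidability properties for fragments of CHR. *Theory and Practice of Logic Programming*, 10, 2010. arXiv:1007.4476.
10. R. E. Greenwood and A. M. Gleason. Combinatorial relations and chromatic graphs. *Canadian Journal of Mathematics*, 7, 1955.
11. A. Gupta, T. A. Henzinger, R. Majumdar, A. Rybalchenko, and R.-G. Xu. Proving non-termination. In *POPL*, 2008.
12. D. Harel, D. Kozen, and J. Tiuryn. *Dynamic Logic*. MIT Press, 2000.
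13. P. K. Hooper. The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic*, 31, 1966.
14. T. Karimov, J. Ouaknine, and J. Worrell. Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770, 2026.
15. C. S. Lee, N. D. Jones, and A. M. Ben-Amram. The size-change principle for program termination. In *POPL*, 2001.
16. R. J. Lipton. A necessary and sufficient condition for the existence of Hoare logics. In *FOCS*, 1977.
17. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
18. É. Payet and F. Mesnard. A non-termination criterion for binary constraint logic programs. *Theory and Practice of Logic Programming*, 9(2), 2009.
19. J. Sneyers. Turing-complete subclasses of CHR. In *ICLP*, 2008.
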